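\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wrob}{\underline{\rho}}

\begin{document}
\title{Control of Multi-agent Systems under Concave STL Specifications with Byzantine Agents and Arbitrarily Switching Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies decentralized control of fully actuated agents with unknown drift under Signal Temporal Logic (STL) specifications, when collaborating agents must rely on untrusted relays. The predicates are concave, have fixed time windows, and are known to the agents they involve. The agents share a clock, work in a bounded workspace, and sense the states of their current neighbors. The directed communication graph and the set of agents that falsify messages may both change arbitrarily within known families. Any number of agents may also stop obeying their control law, provided that those involved in tasks respect known bounds on position and speed. We design a sampled observer and a closed-form controller whose robustness over the windows is within any chosen tolerance of the best that the remaining agents could have achieved in hindsight. The only condition on the network is that no two admissible sets of liars jointly separate a collaborating pair, and we show that it is necessary for such a guarantee to hold for all specifications. The input bound is independent of the network and is optimal in the worst case up to a logarithmic factor. The observer needs exponential memory in general, and polynomial memory on a fixed graph with a bound on the number of simultaneous liars.
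\end{abstract}

\begin{IEEEkeywords}
Multi-agent systems, Signal Temporal Logic, Observer-based control, Byzantine faults, Switching graphs.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{R}{obots} that work on a common task are often too far apart to observe each other. They then depend on teammates to forward information, over links that appear and disappear as the team moves. This makes a multi-agent system (MAS) vulnerable in two ways. A compromised robot can forward false data, and a damaged or hijacked robot can stop doing its share of the task.

Signal Temporal Logic (STL) \cite{maler} expresses such tasks with explicit deadlines, and its robust semantics \cite{donze} measures how well they are met. Feedback laws that keep the robustness positive have been derived from barrier functions \cite{cbf} and from prescribed performance control \cite{funnel,contracts}. Tasks between agents without a direct link can be split along communication paths \cite{decomp}.

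The work closest to ours is by Zaccherini, Liu and Dimarogonas \cite{source}, who estimate remote states with a $k$-hop prescribed performance observer. Their main result \cite[Thm.~2]{source} concerns a fixed, undirected, connected communication graph and an acyclic task graph. It needs every agent to follow the protocol: one false message can move a disagreement term out of its funnel, where the observer is undefined. The same authors later treated directed switching graphs with a minimum dwell time \cite{switching}, for truthful agents and set-convergence objectives.

Misbehaving agents have been studied for other objectives. Barrier functions can preserve safety among adversarial or uncontrollable agents \cite{usevitch,peng}, and local filtering gives Byzantine-resilient observers on sufficiently robust graphs \cite{mitra}. In distributed computing, reliable transmission despite $q$ faulty relays requires $2q+1$ disjoint paths \cite{dolev}. Versions of this condition are known for general families of faulty sets \cite{kumar}, for dynamic networks \cite{maurer}, and for mobile adversaries \cite{proactive}.

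This paper extends the guarantee of \cite[Thm.~2]{source} to networks in which switching, lying and physical failure occur together. To our knowledge, the networks on which STL tasks can be enforced under these faults have not been characterized before. Our results concern fully actuated agents in a bounded workspace and concave predicates with fixed windows. The contributions are the following.
\begin{itemize}
\item In contrast to \cite{source,switching}, the graph is directed and switches with no dwell time, and the liars may change at every sample. A max--min observer remains accurate as long as no two admissible liar sets separate a collaborating pair (Theorem~\ref{thm:obs}).
\item Under this condition, any number of agents may fail at unknown times and then move with bounded position and speed. Without identifying them, the others come within any chosen $\eps$ of the best robustness that remains achievable (Theorem~\ref{thm:main}). The task graph is arbitrary, and the input bound does not depend on the network or on the lies.
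\item The graph condition is necessary if all specifications are to be covered (Theorem~\ref{thm:nec}). The input bound is optimal in the worst case up to a logarithmic factor (Proposition~\ref{prop:input}).
\end{itemize}
The design uses some information that \cite{source} does not, which is listed in Remark~\ref{rem:compare}.

Several ingredients are borrowed. The cut condition is that of \cite{dolev,kumar}, and the necessity proof adapts the covering argument of \cite{flm}. Running one estimator per fault hypothesis is standard in secure estimation \cite{chong}. Smoothed minima of time-varying constraints appear in \cite{cbf,mehdifar}. Our reference dynamics are a continuous-time conditional gradient method \cite{fw} applied to an exponential potential, as in \cite{pst}, and the inner loop is a funnel controller \cite{irs,ppc}.

\section{Preliminaries and Problem Setting}
\textbf{Notation:} The Euclidean norm is $\norm{\cdot}$. For a stacked vector $x=(x_1,\dots,x_N)$ we write $\norm{x}_*:=\max_i\norm{x_i}$, and $\nabla_i$ is the gradient with respect to $x_i$. The projection onto a compact convex set $X$ is $\Pi_X$, and $\mathbf 1$ is the vector of ones. Maxima, minima, medians and inequalities of vectors are componentwise.

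\subsection{Signal Temporal Logic}
We use the fragment of \cite{source}. A specification $\phi$ is a finite conjunction of formulas
\[
G_{[a,b]}\psi,\qquad F_{[a,b]}\psi,\qquad F_{[a,b]}G_{[\bar a,\bar b]}\psi,
\]
where each $\psi$ is a conjunction of predicates $\rho_\alpha(x)\ge0$. Negations are absorbed in the sign of $\rho_\alpha$. As in \cite{funnel,source}, an instant $t^*\in[a,b]$ is fixed in advance for each eventually operator. The three formulas then have the \emph{windows} $[a,b]$, $\{t^*\}$ and $[t^*+\bar a,t^*+\bar b]$.

Let $\A$ index the occurrences of predicates in $\phi$, let $M:=|\A|$, and let $I_\alpha=[a_\alpha,b_\alpha]$ be the window of $\alpha$. For $\mathcal B\subseteq\A$ and a signal $x(\cdot)$, define
\[
\wrob_{\mathcal B}(x):=\min_{\alpha\in\mathcal B}\ \inf_{t\in I_\alpha}\rho_\alpha(x(t)).
\]
The robustness of $\phi$ at time $0$ \cite{donze} is at least $\wrob_{\A}(x)$, with equality when only always operators occur. Thus $\wrob_\A(x)>0$ implies that $\phi$ is satisfied. We denote by $\theta>0$ a lower bound on the distance between distinct points of $\{0\}\cup\{a_\alpha,b_\alpha:\alpha\in\A\}$.

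\subsection{Multi-agent systems}
The agents $i\in\V=\{1,\dots,N\}$, $N\ge2$, obey
\begin{equation}\label{eq:dyn}
\dot x_i=f_i(x_i)+g_i(x_i)u_i+w_i(x,t),\qquad x_i\in\R^{n_i}.
\end{equation}
Put $\bar n:=\max_in_i$. Agent $i$ starts in a compact convex workspace $X_i$, contained in the ball of radius $R>0$ about the origin. The hypothesis on the dynamics is that of \cite{source}.

\begin{assumption}\label{as:dyn}
The maps $f_i$ and $g_i$ are locally Lipschitz, $g_ig_i^\top$ is positive definite everywhere, and $w_i$ is continuous and bounded. The maps $f_i$ and $w_i$ are unknown.
\end{assumption}

\textbf{Communication graph:} At time $t$ the graph $\mathcal G(t)$ is an arbitrary member of a known family $\mathbb G$ of directed graphs on $\V$. If $(m,l)$ is an edge of $\mathcal G(t)$, then $l$ senses $x_m(t)$ and receives a message from $m$. Access to the states of neighbors is also assumed in \cite[Assumption~3]{source}. The set of in-neighbors of $l$ is $\mathcal N_l(t)$.

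\textbf{Task graph:} Let $\V_\alpha$ be the set of agents on which $\rho_\alpha$ depends. Put $r:=\max_\alpha|\V_\alpha|$ and $\A_i:=\{\alpha:i\in\V_\alpha\}$. Two distinct agents \emph{collaborate} if they belong to a common $\V_\alpha$. No structure is imposed on this relation.

\begin{assumption}\label{as:pred}
Each $\rho_\alpha$ is concave and continuously differentiable, and the agents in $\V_\alpha$ know $\rho_\alpha$ and $I_\alpha$.
\end{assumption}

Let $\mathcal K:=\{x:\norm{x}_*\le R+2\}$. By compactness, there are $B,L>0$ and a nondecreasing function $\varpi$, with $\varpi(s)\to0$ as $s\to0$, such that
\begin{equation}\label{eq:const}
\begin{gathered}
|\rho_\alpha(x)|\le B/2,\qquad \textstyle\sum_{l}\norm{\nabla_l\rho_\alpha(x)}\le L,\\
\norm{\nabla_i\rho_\alpha(x)-\nabla_i\rho_\alpha(x')}\le\varpi(\norm{x-x'}_*)
\end{gathered}
\end{equation}
for all $\alpha$, $i$ and $x,x'\in\mathcal K$. In particular, each $\rho_\alpha$ is $L$-Lipschitz on $\mathcal K$ for $\norm{\cdot}_*$.

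\subsection{Lying and failed agents}
An \emph{attack} combines two kinds of faults. The other agents are told about neither.

\textbf{Lies:} At time $t$, the agents in a set $\mathcal L(t)\in\Z$ transmit arbitrary messages, possibly a different one on each link. Here $\Z$ is a known nonempty family of subsets of $\V$, closed under taking subsets. The main example is $\Z_q:=\{Z:|Z|\le q\}$. The set $\mathcal L(t)$ may change arbitrarily. A lie alters what is transmitted, not what is stored, so an agent with corrupted memory counts as a liar for as long as the corruption lasts. A missing message is read as zero and counts as a lie.

\textbf{Failures:} Agent $l$ applies its control law until a time $T_l\in[0,\infty]$, and the adversary chooses its motion afterwards. A failed agent keeps relaying unless it also lies. The number of failures is not limited. A Byzantine agent in the usual sense is one that both fails and lies.

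No controller can influence a predicate whose agents all fail at time $0$. We therefore set
\[
\A^\circ:=\{\alpha:\ T_l>0\text{ for some }l\in\V_\alpha\},\qquad
\V^\circ:=\textstyle\bigcup_{\alpha\in\A^\circ}\V_\alpha,
\]
and suppose that $\A^\circ\neq\emptyset$.

\begin{assumption}\label{as:fail}
There is a known $v\ge0$ such that, for each $l\in\V^\circ$ with $T_l<\infty$, the state $x_l$ is continuous at $T_l$, and on $[T_l,\infty)$ it is $v$-Lipschitz with $\norm{x_l}\le R+1$. Failed agents outside $\V^\circ$ may follow any measurable trajectory.
\end{assumption}

\begin{assumption}\label{as:cut}
For every ordered pair $(j,i)$ of collaborating agents, every $\mathcal G\in\mathbb G$ and all $Z_1,Z_2\in\Z$, the graph $\mathcal G$ has a directed path from $j$ to $i$ with no interior vertex in $Z_1\cup Z_2$.
\end{assumption}

For $\Z=\Z_q$, Menger's theorem shows that Assumption~\ref{as:cut} asks, in each graph, for either the edge $(j,i)$ or $2q+1$ internally disjoint paths from $j$ to $i$. For $q=0$ it holds on every connected undirected graph.

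\subsection{Problem statement}
Failed agents can make $\phi$ unsatisfiable. The closed loop is therefore compared with what the other agents could have done, had they known the whole attack in advance.

\begin{definition}
A \emph{completion} of a trajectory $x$ is a signal $y$ with $y(0)=x(0)$ such that, for every $l$, $y_l(t)\in X_l$ when $t<T_l$ and $y_l(t)=x_l(t)$ when $t\ge T_l$.
\end{definition}

A completion need not be continuous or satisfy \eqref{eq:dyn}.

In a \emph{decentralized controller}, agent $l$ keeps a finite-dimensional state $\chi_l$, which it may transmit. For each set of in-neighbors, $\dot\chi_l$ and $u_l$ are continuous functions of $(t,x_l,\chi_l)$, ranging over an open set $\mathcal O_l$, and of the sensed states and received messages. At prescribed instants without finite accumulation point, $\chi_l$ may be reset within $\mathcal O_l$ as a function of the same data. These laws and $\chi_l(0)$ may depend on $x_l(0)$, $g_l$, $X_l$ and the predicates in $\A_l$. They may also depend on the common design data: $\mathbb G$, $\Z$, the collaborating pairs, and $\bar n,M,r,R,B,L,\varpi,\theta,v$. Between resets, solutions are meant in the sense of Carath\'eodory.

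\begin{problem}\label{prob}
Let Assumptions~\ref{as:dyn} and~\ref{as:pred} hold and let $\eps\in(0,B]$. Find a decentralized controller such that, for every graph signal and every attack satisfying Assumption~\ref{as:fail}, each maximal solution is defined on $[0,\infty)$, has bounded control inputs, and satisfies
\begin{equation}\label{eq:goal}
\wrob_{\A^\circ}(x)\ge\wrob_{\A^\circ}(y)-\eps\quad\text{for every completion }y.
\end{equation}
\end{problem}

Predicates outside $\A^\circ$ take the same values along $x$ and $y$. Hence \eqref{eq:goal} also holds with $\A$ in place of $\A^\circ$, and $\phi$ is satisfied whenever some completion has $\wrob_\A(y)>\eps$.

Section~\ref{sec:obs} constructs the observer, and Section~\ref{sec:task} turns the specification into local objectives. Section~\ref{sec:ctrl} solves Problem~\ref{prob} under Assumption~\ref{as:cut}. Section~\ref{sec:nec} proves the converse results, and Section~\ref{sec:case} works through an example.

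\section{Decentralized State Observer}\label{sec:obs}
This section describes how agent $i$ estimates the state of a collaborator $j$. Messages are exchanged at the instants $t_k=kh$, $k\ge1$, and information travels one hop per sample.

\subsection{Observer design}
Fix $j$ and put $D:=N-1$. Every agent $l\ne j$ stores a register $\xi_l^\sigma\in\R^{n_j}$ for each string $\sigma\in\Z^d$, $0\le d\le D$. A string is a hypothesis about who lied during the last $d$ samples. The register of the empty string always equals $-(R+1)\mathbf 1$, and the others are initialized arbitrarily.

Let $\xi^\sigma_{m\to l}[k]$ be the value that $l$ receives from $m$ at time $t_k$. It equals $\xi_m^\sigma[k-1]$ unless $m\in\mathcal L(t_k)$. For $\sigma$ of length less than $D$ and $Z\in\Z$, the update is
\begin{equation}\label{eq:reg}
\begin{split}
\xi_l^{(\sigma,Z)}[k]:=\max\Big(&\{\xi_l^\sigma[k-1]\}\cup\{x_j(t_k):j\in\mathcal N_l(t_k)\}\\
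&\cup\{\xi^\sigma_{m\to l}[k]:m\in\mathcal N_l(t_k)\setminus(Z\cup\{j\})\}\Big).
\end{split}
\end{equation}
For $k\ge D$ and $t\in[t_k,t_{k+1})$, agent $i$ uses the estimate
\begin{equation}\label{eq:est}
\hat x^i_j(t):=\min_{\sigma\in\Z^D}\xi_i^\sigma[k].
\end{equation}
On $[0,t_D)$ it holds an arbitrary initial guess.

\begin{theorem}\label{thm:obs}
Let Assumption~\ref{as:cut} hold, let $i$ and $j$ collaborate, and suppose that $\norm{x_j(t)}\le R+1$ for all $t$. Then, for every graph signal, all lies and every $k\ge D$,
\begin{equation}\label{eq:sandwich}
\min_{k-D<k'\le k}x_j(t_{k'})\le\hat x^i_j(t_k)\le\max_{k-D<k'\le k}x_j(t_{k'}).
\end{equation}
\end{theorem}
\begin{IEEEproof}
We argue on one coordinate. Denote the two sides of \eqref{eq:sandwich} by $x^-$ and $x^+$. Put $k_0:=k-D$, and let $\sigma_d$ be the prefix of length $d$ of a string $\sigma$.

For the upper bound, take $\sigma=(\mathcal L(t_{k_0+1}),\dots,\mathcal L(t_k))$. We claim that $\xi_l^{\sigma_d}[k_0+d]\le x^+$ for all $l\ne j$ and $0\le d\le D$. This holds for $d=0$, since $x^+\ge-(R+1)$. At step $d\ge1$, the update \eqref{eq:reg} discards the messages of all current liars. The remaining terms are a true sample of $x_j$ or true values of registers of step $d-1$. The claim follows by induction, and so $\hat x^i_j(t_k)\le x^+$.

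For the lower bound, take any $\sigma=(Z_1,\dots,Z_D)$ and set
\[
S_d:=\{j\}\cup\{l\ne j:\ \xi_l^{\sigma_d}[k_0+d]\ge x^-\}.
\]
The first term in \eqref{eq:reg} gives $S_{d-1}\subseteq S_d$. Suppose that $i\notin S_{d-1}$. By Assumption~\ref{as:cut}, $\mathcal G(t_{k_0+d})$ has a path from $j$ to $i$ whose interior avoids $Z_d\cup\mathcal L(t_{k_0+d})$. Some edge $(m,l)$ of this path has $m\in S_{d-1}$ and $l\notin S_{d-1}$. If $m=j$, then $l$ senses a sample that is at least $x^-$. Otherwise $m$ is an interior vertex, so its message is true and is not discarded. In both cases $l\in S_d$.

The sets $S_d$ therefore grow strictly until they contain $i$. As $|S_0|\ge1$ and $D=N-1$, we obtain $i\in S_D$. Thus $\xi_i^\sigma[k]\ge x^-$ for every $\sigma\in\Z^D$.
\end{IEEEproof}

\subsection{Observers with less memory}
The number of registers in \eqref{eq:reg} is exponential in $N$ when $|\Z|>1$. If the liar set is known not to change, the constant strings suffice. The same proof then applies, with $D|\Z|$ registers per agent for each estimated state.

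On a fixed graph with $\Z=\Z_q$, a much smaller observer works even against moving liars. If $(j,i)$ is an edge, $i$ uses its latest sample of $x_j$. Otherwise, choose $2q+1$ internally disjoint paths from $j$ to $i$, of length at most $\ell$. Each relay forwards the value that it sensed or received on its path at the previous sample. Put $W:=2q\ell+1$. Agent $i$ takes as $\hat x^i_j$ the median of the $(2q+1)W$ values that reached it during the last $W$ samples.

\begin{proposition}\label{prop:median}
On a fixed graph with $\Z=\Z_q$, under Assumption~\ref{as:cut}, this estimate satisfies \eqref{eq:sandwich} for all $k\ge D$, with $D:=W+\ell$.
\end{proposition}
\begin{IEEEproof}
The case of an edge is immediate. Otherwise, each of the values is one of the last $D$ samples of $x_j$, unless a liar transmitted it during those $D$ instants. The paths are internally disjoint, so one liar alters at most one value per instant. At most $q(W+\ell)$ values are therefore altered. This is less than half of $(2q+1)W$, because $W>2q\ell$. Hence each coordinate of the median lies between two unaltered values.
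\end{IEEEproof}

The rest of the paper uses only \eqref{eq:sandwich}, so either observer can be used with its own $D$.

\section{Observer-based Task Satisfaction}\label{sec:task}
A faulty agent could announce a plan or a multiplier and then ignore it. Its physical state, in contrast, is sensed by its neighbors. We therefore give each agent an objective that depends only on time and on the states of itself and its collaborators.

\subsection{Performance functions}
Let $\gamma>0$ and $0<\tau<\theta$. Call $\alpha$ \emph{active} at $t$ if $t\in[a_\alpha-\tau,b_\alpha]$. Put $\iota_\alpha(t):=0$ in that case and $\iota_\alpha(t):=1$ otherwise. Define $\Gamma_\alpha$ by
\begin{equation}\label{eq:Gamma}
\dot\Gamma_\alpha=\gamma(B\iota_\alpha-\Gamma_\alpha),\qquad
\Gamma_\alpha(0)=\begin{cases}0,&a_\alpha=0,\\ B,&a_\alpha>0.\end{cases}
\end{equation}

\begin{lemma}\label{lem:win}
(i) We have $0\le\Gamma_\alpha\le B$ and $|\dot\Gamma_\alpha|\le\gamma B$. Moreover, $\Gamma_\alpha\le Be^{-\gamma\tau}$ on $I_\alpha$.

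(ii) For each $t\ge0$, some $\hat t\in[t,t+\tau]$ belongs to the window of every predicate that is active at $t$.
\end{lemma}
\begin{IEEEproof}
(i) The first two bounds follow from \eqref{eq:Gamma}. If $a_\alpha=0$, then $\Gamma_\alpha=0$ on $I_\alpha$. Otherwise $a_\alpha\ge\theta>\tau$, and $\Gamma_\alpha$ decays at rate $\gamma$ throughout $[a_\alpha-\tau,b_\alpha]$.

(ii) Let $\hat t$ be the largest of $t$ and the numbers $a_\alpha$ with $\alpha$ active. Then $\hat t\le t+\tau$. Suppose that $\hat t>b_\alpha$ for an active $\alpha$. Since $b_\alpha\ge t$, we get $\hat t=a_{\alpha'}$ for some $\alpha'$, with $0<a_{\alpha'}-b_\alpha\le\tau<\theta$. This contradicts the definition of $\theta$.
\end{IEEEproof}

\subsection{Local and global robustness}
Put $\zeta_\alpha(x,t):=\rho_\alpha(x)+\Gamma_\alpha(t)$. For $\eta>0$ and a nonempty $\mathcal B\subseteq\A$, define
\[
J_{\mathcal B}:=-\frac1\eta\ln\sum_{\alpha\in\mathcal B}e^{-\eta\zeta_\alpha},\qquad
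\pi_\alpha:=e^{-\eta(\zeta_\alpha-J_{\mathcal B})}\quad(\alpha\in\mathcal B).
\]
The weights $\pi_\alpha$ sum to one, and $\partial J_{\mathcal B}/\partial\zeta_\alpha=\pi_\alpha$. The \emph{local gradient} of agent $i$ is
\[
p_i(x,t):=\nabla_iJ_{\A_i}(x,t),
\]
with $p_i:=0$ if $\A_i=\emptyset$.

\begin{lemma}\label{lem:soft}
Let $\omega_i:=\sum_{\alpha\in\mathcal B\cap\A_i}\pi_\alpha$. Then:

(i) $J_{\mathcal B}\le\min_{\alpha\in\mathcal B}\zeta_\alpha\le\sum_{\alpha\in\mathcal B}\pi_\alpha\zeta_\alpha\le J_{\mathcal B}+\eta^{-1}\ln M$.

(ii) $\sum_i\omega_i\le r$, and $\nabla_iJ_{\mathcal B}=\omega_ip_i$ whenever $\A_i\subseteq\mathcal B$.

(iii) If $x,x'\in\mathcal K$ and $\norm{x-x'}_*\le s$, then
\[
\norm{p_i(x,t)-p_i(x',t)}\le2\eta L^2s+\varpi(s).
\]
\end{lemma}
\begin{IEEEproof}
(i) We have $\zeta_\alpha=J_{\mathcal B}-\eta^{-1}\ln\pi_\alpha$, with $\pi_\alpha\le1$ and $-\sum_\alpha\pi_\alpha\ln\pi_\alpha\le\ln M$.

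(ii) Each weight occurs in at most $r$ of the sums $\omega_i$. If $\emptyset\ne\A_i\subseteq\mathcal B$, then $\nabla_iJ_{\mathcal B}=\sum_{\alpha\in\A_i}\pi_\alpha\nabla_i\rho_\alpha$, while the weights of $J_{\A_i}$ are $\pi_\alpha/\omega_i$. If $\A_i=\emptyset$, both sides vanish.

(iii) Take $\mathcal B=\A_i$. Differentiation gives $d\pi_\alpha=-\eta\pi_\alpha(d\zeta_\alpha-\sum_\beta\pi_\beta\,d\zeta_\beta)$. Along the segment from $x$ to $x'$, the weight vector thus changes by at most $2\eta Ls$ in the $\ell_1$ norm. The claim follows from $p_i=\sum_\alpha\pi_\alpha\nabla_i\rho_\alpha$ and \eqref{eq:const}.
\end{IEEEproof}

By part (ii), each agent knows the direction of its block of the global gradient, though not its length. The controller will need only the direction.

\subsection{Parameter design}
Put $\eps_0:=\eps/8$ and
\begin{equation}\label{eq:par1}
\begin{gathered}
\frac1\tau:=\max\Big\{\frac2\theta,\frac{Lv}{\eps_0}\Big\},\qquad
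\gamma:=\frac1\tau\ln\frac B{\eps_0},\\
\eta:=\frac{1+\ln M}{\eps_0},\qquad \nu:=\frac{2\eps_0}{rR^2}.
\end{gathered}
\end{equation}
Since $\eps\le B$, we have $\gamma\tau\ge\ln8>1$. Therefore
\begin{equation}\label{eq:cons}
Lv\tau\le\eps_0,\qquad Lv\le\gamma\eps_0,\qquad Be^{-\gamma\tau}=\eps_0.
\end{equation}
Next choose $\delta>0$ so small that, with $\delta':=2\sqrt{\bar n}\,\delta$,
\begin{equation}\label{eq:par2}
\delta'\le\tfrac12,\qquad L\delta\le\eps_0,\qquad
2\eta L^2\delta'+\varpi(\delta')\le\frac{\eps_0}{2rR}.
\end{equation}
Finally, with $\bar v:=\max\{2R\gamma,v\}$, choose $h>0$ so that
\begin{equation}\label{eq:par3}
\bar vDh\le\delta,\qquad \gamma BDh\le\eps_0.
\end{equation}
None of these choices involves $f_i$, $w_i$ or the achievable robustness.

\section{Distributed Controller Design}\label{sec:ctrl}
Agent $i$ generates a reference $z_i$, with $z_i(0)=x_i(0)$, and tracks it inside a tube of radius $\delta$. Let $\hat x^i$ consist of $z_i$ and the estimates $\hat x^i_j$ of the collaborators of $i$. The controller is
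\begin{align}
\dot z_i&=\gamma(z_i^+-z_i),& z_i^+&:=\Pi_{X_i}\big(p_i(\hat x^i,t)/\nu\big),\label{eq:ref}\\
u_i&=-g_i(x_i)^\top\frac{e_i}{1-\norm{e_i}^2},& e_i&:=\frac{x_i-z_i}{\delta},\label{eq:u}
\end{align}
defined for $\norm{e_i}<1$. For the analysis, let $\bar w_i,\bar g_i,\lambda_i>0$ be such that $\norm{f_i+w_i}\le\bar w_i$, $\norm{g_i}\le\bar g_i$ and $g_ig_i^\top\succeq\lambda_iI$ whenever $\norm{x_i}\le R+1$. They exist by Assumption~\ref{as:dyn}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:dyn}--\ref{as:cut} hold and let $\eps\in(0,B]$. The observer \eqref{eq:reg}--\eqref{eq:est} and the controller \eqref{eq:ref}--\eqref{eq:u}, tuned by \eqref{eq:par1}--\eqref{eq:par3}, solve Problem~\ref{prob}. More precisely, for every graph signal and attack, each maximal solution is defined on $[0,\infty)$ and has the following properties.

(i) On $[0,T_i)$, the state $x_i$ stays within $\delta$ of $X_i$, the input $u_i$ is continuous, and
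\begin{equation}\label{eq:ubound}
\norm{u_i}\le\frac{\bar g_i}{\lambda_i}\Big(\bar w_i+2R\max\Big\{\frac2\theta,\frac{8Lv}{\eps}\Big\}\ln\frac{8B}{\eps}\Big).
\end{equation}

(ii) If $i$ collaborates with $j\in\V^\circ$, then $\norm{\hat x^i_j(t)-x_j(t)}\le\delta+\delta'$ for $t\ge Dh$. Before that time, the error exceeds its initial value by at most $2\delta$.

(iii) $\wrob_{\A^\circ}(x)\ge\wrob_{\A^\circ}(y)-\eps$ for every completion $y$.
\end{theorem}

\begin{IEEEproof}
Step~A bounds the tracking errors and inputs, whatever the estimates are. Step~B deduces that the estimates are accurate. Step~C compares the closed loop with a completion.

\textbf{Step A (tracking):} Consider agent $i$ before time $T_i$. By \eqref{eq:ref}, $z_i(t)$ is a weighted average of $z_i(0)$ and the past values of $z_i^+$. Hence $z_i\in X_i$ and $\norm{\dot z_i}\le2R\gamma$. As $\norm{e_i}<1$, we also have $\norm{x_i}\le R+1$. Equations \eqref{eq:dyn} and \eqref{eq:u} give, almost everywhere,
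\[
\frac\delta2\frac{d}{dt}\norm{e_i}^2\le\norm{e_i}\Big(\bar w_i+2R\gamma-\frac{\lambda_i\norm{e_i}}{1-\norm{e_i}^2}\Big).
\]
Since $e_i(0)=0$, it follows that
\[
\frac{\norm{e_i}}{1-\norm{e_i}^2}\le\frac{\bar w_i+2R\gamma}{\lambda_i}.
\]
This proves (i). It also shows that $(z_i,e_i)$ stays in a compact subset of the domain of the controller. The estimates are constant between samples, so every maximal solution is defined on $[0,\infty)$.

\textbf{Step B (estimation):} For $l\in\V^\circ$ and $t\ge T_l$, extend the reference by
\[
z_l(t):=x_l(t)+z_l(T_l)-x_l(T_l).
\]
This extension is used only in the proof. By Step~A and Assumption~\ref{as:fail}, each $z_l$ with $l\in\V^\circ$ is $\bar v$-Lipschitz, is $v$-Lipschitz after $T_l$, and satisfies $\norm{x_l-z_l}\le\delta$ at all times. Components outside $\V^\circ$ enter no predicate of $\A^\circ$, and we replace them by zero below.

Let $i$ collaborate with $j\in\V^\circ$, and let $t\ge Dh$. The samples that bound $\hat x^i_j(t)$ in \eqref{eq:sandwich} were taken during $[t-Dh,t]$. Each is within $\delta+\bar vDh\le2\delta$ of $z_j(t)$. Applying \eqref{eq:sandwich} to every coordinate gives
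\begin{equation}\label{eq:acc}
\norm{\hat x^i_j(t)-z_j(t)}\le2\sqrt{\bar n}\,\delta=\delta'.
\end{equation}
For $t<Dh$, the estimate is constant and $\norm{x_j(t)-x_j(0)}\le2\delta$. This proves (ii).

Now let $Dh\le t<T_i$. Then $\A_i\subseteq\A^\circ$, so all collaborators of $i$ lie in $\V^\circ$. Their references and estimates have norm at most $R+1+\delta+\delta'\le R+2$. Lemma~\ref{lem:soft}(iii), \eqref{eq:par2} and \eqref{eq:acc} yield
\begin{equation}\label{eq:graderr}
\norm{p_i(\hat x^i,t)-p_i(z,t)}\le\frac{\eps_0}{2rR}.
\end{equation}

\textbf{Step C (robustness):} Fix a completion $y$ and put $\varrho:=\wrob_{\A^\circ}(y)$, so that $\varrho\le B/2$. Consider the Lipschitz function
\[
H(t):=J_{\A^\circ}(z(t),t).
\]
The quantities $\zeta_\alpha$, $\pi_\alpha$ and $\omega_i$ are evaluated at $(z(t),t)$, with $\mathcal B=\A^\circ$. We show that
\begin{equation}\label{eq:H}
H(t)\ge\varrho-6\eps_0\qquad\text{for all }t\ge0.
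\end{equation}

At $t=0$ we have $\zeta_\alpha\ge\varrho$ for all $\alpha\in\A^\circ$. For $a_\alpha=0$ this follows from $z(0)=y(0)$, and for $a_\alpha>0$ from $\Gamma_\alpha(0)=B$. During $[0,Dh]$, each $\zeta_\alpha$ changes by at most $(L\bar v+\gamma B)Dh\le2\eps_0$. By Lemma~\ref{lem:soft}(i), $H\ge\varrho-3\eps_0$ on this interval.

Let $t\ge Dh$, and take $\hat t$ from Lemma~\ref{lem:win}(ii). For $l\in\V^\circ$ define
\[
c_l:=\begin{cases}y_l(\hat t),&T_l>\hat t,\\ z_l(\max\{t,T_l\}),&T_l\le\hat t.\end{cases}
\]
Let $\mathcal C:=\{l\in\V^\circ:t<T_l\}$ be the set of agents that have not yet failed. Then $c_l\in X_l$ for $l\in\mathcal C$, and $c_l=z_l(t)$ for $l\in\V^\circ\setminus\mathcal C$. Moreover, $c\in\mathcal K$ and $\norm{c-y(\hat t)}_*\le\delta+v\tau$.

If $\alpha\in\A^\circ$ is active at $t$, then $\hat t\in I_\alpha$, and so $\rho_\alpha(c)\ge\varrho-L(\delta+v\tau)$. If it is not active, then $\rho_\alpha(c)+B\ge B/2\ge\varrho$. By \eqref{eq:cons} and \eqref{eq:par2}, in both cases
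\begin{equation}\label{eq:cmp}
\rho_\alpha(c)+B\iota_\alpha(t)\ge\varrho-2\eps_0.
\end{equation}

For $i\in\mathcal C$, write $\hat p_i:=p_i(\hat x^i,t)$ and $p_i:=p_i(z,t)$. The point $z_i^+$ maximizes $s\mapsto\ip{\hat p_i}{s}-\frac\nu2\norm{s}^2$ over $X_i$. Hence
\[
\ip{\hat p_i}{z_i^+-c_i}\ge-\nu R^2/2=-\eps_0/r.
\]
Using \eqref{eq:graderr} and $\norm{z_i^+-c_i}\le2R$, we obtain
\begin{equation}\label{eq:fw}
\ip{p_i}{z_i^+-z_i}\ge\ip{p_i}{c_i-z_i}-2\eps_0/r.
\end{equation}
Multiply \eqref{eq:fw} by $\gamma\omega_i$ and sum over $i\in\mathcal C$. By Lemma~\ref{lem:soft}(ii), the equality $c_l=z_l$ outside $\mathcal C$, and concavity,
\begin{align*}
\sum_{i\in\mathcal C}\ip{\nabla_iJ_{\A^\circ}}{\dot z_i}
&\ge\gamma\sum_\alpha\pi_\alpha\ip{\nabla\rho_\alpha(z)}{c-z}-2\gamma\eps_0\\
&\ge\gamma\sum_\alpha\pi_\alpha\big(\rho_\alpha(c)-\rho_\alpha(z)\big)-2\gamma\eps_0.
\end{align*}
By \eqref{eq:const} and \eqref{eq:cons}, the failed agents together contribute at least $-Lv\ge-\gamma\eps_0$ to $\dot H$. The explicit dependence on time contributes $\gamma\sum_\alpha\pi_\alpha(B\iota_\alpha-\Gamma_\alpha)$. Thus, for almost every $t\ge Dh$,
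\begin{align*}
\dot H&\ge\gamma\sum_\alpha\pi_\alpha\big(\rho_\alpha(c)+B\iota_\alpha-\zeta_\alpha\big)-3\gamma\eps_0\\
&\ge\gamma(\varrho-6\eps_0-H),
\end{align*}
where the last line uses \eqref{eq:cmp} and Lemma~\ref{lem:soft}(i). The final inequality does not involve $c$, so no regularity of $y$ is needed. Together with $H(Dh)\ge\varrho-3\eps_0$, it proves \eqref{eq:H}.

Finally, let $\alpha\in\A^\circ$ and $t\in I_\alpha$. Lemma~\ref{lem:win}(i) and \eqref{eq:cons} give $\Gamma_\alpha(t)\le\eps_0$. Therefore
\[
\rho_\alpha(x(t))\ge\zeta_\alpha-\Gamma_\alpha(t)-L\delta\ge H(t)-2\eps_0\ge\varrho-\eps,
\]
which is (iii).
\end{IEEEproof}

Since $\delta$ and $h$ can be taken arbitrarily small, part (ii) meets any continuous performance bound that has a positive infimum and strictly exceeds the initial estimation error at $t=0$.

\begin{corollary}\label{cor:source}
Let Assumptions~\ref{as:dyn}, \ref{as:pred} and~\ref{as:cut} hold, and suppose that no agent fails. Suppose that all predicates are positive at some $x^\star\in\prod_iX_i$, and that those with $a_\alpha=0$ are positive at $x(0)$. Then, for all sufficiently small $\eps$, the closed loop satisfies $\phi$ for every graph signal and all lies.
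\end{corollary}
\begin{IEEEproof}
The signal with $y(0)=x(0)$ and $y(t)=x^\star$ for $t>0$ is a completion, and $\wrob_\A(y)>0$. Take $\eps<\wrob_\A(y)$ in Theorem~\ref{thm:main}.
\end{IEEEproof}

\begin{remark}\label{rem:compare}
With one connected undirected graph, $\Z=\{\emptyset\}$, and large enough balls $X_i$, Corollary~\ref{cor:source} gives the conclusion of \cite[Thm.~2]{source} for the present controller. It does not use the acyclicity, cluster, gradient or observer initialization conditions in Assumptions 4, 6, 9(i) and 10 of that paper. In exchange, each predicate must be known to all the agents it involves, the samples must be synchronous, and the tuning uses common bounds such as $R$, $B$, $L$ and $\varpi$.
\end{remark}

\begin{remark}
If failed agents make the predicates jointly infeasible, Theorem~\ref{thm:main} guarantees only that the worst violation is within $\eps$ of the least possible. Predicates among the remaining agents may then be violated too. A convex constraint that agent $i$ must keep in all circumstances should be built into $X_i$, with a margin $\delta$.
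\end{remark}

\section{Necessity of the Graph Condition and Input Bound}\label{sec:nec}
We first show that no decentralized controller, whether or not it contains an observer, can do without Assumption~\ref{as:cut}.

\begin{theorem}\label{thm:nec}
Suppose that the path condition of Assumption~\ref{as:cut} fails for a pair $(j,i)$. Let $\dot x_l=u_l\in\R$, $X_l=[-1,1]$ and $x(0)=0$. There are two specifications with affine predicates, whose only collaborating pair is $\{i,j\}$, such that no decentralized controller solves Problem~\ref{prob} for both with $\eps\le1/4$. This holds for every $v\ge0$, even if the graph and the liar set are constant and only liars fail.
\end{theorem}
\begin{IEEEproof}
For $s\in\{1,2\}$, let $\phi^s$ require on the window $[1,2]$ that
\[
\tfrac14\pm(x_i-x_j)\ge0,\qquad(-1)^sx_j-\tfrac34\ge0.
\]
The two specifications have the same common design data, and they differ only in a predicate private to $j$. Hence only the law of agent $j$ can depend on $s$. Suppose that a controller solves Problem~\ref{prob} for both.

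Take $\mathcal G$, $Z_1$ and $Z_2$ for which the path condition fails. Since $\Z$ is closed under subsets, we may assume that $Z_1$ and $Z_2$ are disjoint and contain neither $i$ nor $j$. Let $S$ be the set of vertices from which $i$ can be reached after $Z_1\cup Z_2$ is deleted, and let $U:=\V\setminus(S\cup Z_1\cup Z_2)$. Then $i\in S$ and $j\in U$, and no edge leads from $U$ to $S$.

Build an auxiliary network with one copy of $S\cup Z_1\cup Z_2$ and two copies $U^1,U^2$ of $U$. Every agent follows its law, and the copy of $j$ in $U^s$ uses the law for $\phi^s$. An agent takes the states and messages of its in-neighbors in $U$ from $U^1$ if it belongs to $U^1\cup Z_2$, and from $U^2$ if it belongs to $U^2\cup Z_1$. By Peano's theorem, this network has a maximal solution, defined on some interval $[0,t_{\max})$.

Restricted to $S\cup Z_1\cup Z_2\cup U^s$, this solution is an execution of the original system for $\phi^s$. In that execution, the agents of $Z_s$ fail at time $0$ and always lie, reproducing the motion and messages that they have in the auxiliary network. All other agents follow their laws. The agents of $Z_s$ appear in no predicate. Hence Assumption~\ref{as:fail} holds, and it still holds if their signals are set to zero from $t_{\max}$ on.

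Suppose that $t_{\max}<\infty$. Both executions extend to $[0,\infty)$, because the controller solves Problem~\ref{prob}. Each agent of the auxiliary network is fault-free in at least one of them, so its state has a limit in its domain $\mathcal O_l$ as $t\to t_{\max}$. The auxiliary solution can then be continued, after a reset if one is due. This contradicts maximality, so $t_{\max}=\infty$.

Execution $s$ has a completion with $y_i=y_j=(-1)^s$ for $t>0$, and its robustness is $1/4$. By \eqref{eq:goal}, all predicates of $\phi^s$ are nonnegative at $t=1$. Therefore $(-1)^sx_i(1)\ge1/2$ for both values of $s$. This is impossible, since $i\in S$ has the same trajectory in both executions.
\end{IEEEproof}

\begin{corollary}
Fix $\mathbb G$, $\Z$ and a set $\mathcal P$ of unordered pairs of agents. Problem~\ref{prob} is solvable for all dynamics, workspaces, tolerances and specifications whose collaborating pairs lie in $\mathcal P$ if and only if the path condition of Assumption~\ref{as:cut} holds in both directions for every pair in $\mathcal P$.
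\end{corollary}
\begin{IEEEproof}
Combine Theorems~\ref{thm:main} and~\ref{thm:nec}.
\end{IEEEproof}

We next show that the term $RLv/\eps$ in \eqref{eq:ubound} is unavoidable, even for a centralized controller that knows the attack.

\begin{proposition}\label{prop:input}
Let $L,R,v>0$ and $0<\eps\le\min\{LR/4,Lv/8\}$. For two scalar integrators with $X_1=X_2=[-R,R]$, there are an initial state, a specification with $L$-Lipschitz affine predicates on the window $[0,1]$, and an attack without lies, such that every input achieving \eqref{eq:goal} satisfies
\[
\operatorname*{ess\,sup}_t|u_1(t)|\ge\frac{3RLv}{16\eps}.
\]
\end{proposition}
\begin{IEEEproof}
Put $\kappa:=4\eps/(LR)\le1$. Take the predicates $\eps\pm\frac L2(x_2-\kappa x_1)$ and the initial state $(-R,-\kappa R)$. Agent $2$ fails at time $0$, moves to $\kappa R$ at speed $v$, and stops there. It arrives at time $T:=8\eps/(Lv)\le1$.

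The completion with $y_1=x_2/\kappa$ has robustness $\eps$. Thus \eqref{eq:goal} requires $|x_2(T)-\kappa x_1(T)|\le2\eps/L=\kappa R/2$, which gives $x_1(T)\ge R/2$. Agent $1$ must cover a distance $3R/2$ in time $T$, and the bound follows.
\end{IEEEproof}

In this example one may take $\theta=\bar g_1=\lambda_1=1$ and $\bar w_1$ arbitrarily small. The bound \eqref{eq:ubound} then becomes $16(RLv/\eps)\ln(8B/\eps)$, which matches Proposition~\ref{prop:input} up to an absolute constant times the logarithm.

\section{Case Study}\label{sec:case}
We illustrate the results analytically. Eight planar robots satisfying Assumption~\ref{as:dyn} communicate along the edges of a cube, labeled so that $i$ and $9-i$ are opposite vertices. Each $X_i$ is the disc of radius $10$. The specification is
\[
G_{[4,5]}\Big(9-\norm{x_1}^2\ge0\ \wedge\ \bigwedge_{i=1}^4 4-\norm{x_i-x_{9-i}}^2\ge0\Big).
\]
At each sample, any one robot may lie.

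Opposite vertices of the cube are joined by three internally disjoint paths of length $3$. Hence Assumption~\ref{as:cut} holds for $\Z_1$, and the observer of Proposition~\ref{prop:median} takes a median of $21$ values. A local filter that needs three already informed neighbors, as in \cite{mitra}, cannot be used here. No vertex at distance two or more from $j$ is adjacent to all three neighbors of $j$.

Suppose that robot $8$ is hijacked at some time before $t=4$, and that no other robot fails. It then moves in any way allowed by Assumption~\ref{as:fail}, with $\norm{x_8}\le4$ on $[4,5]$. Consider a completion that has $y_1=\frac58x_8$ and $y_2=\dots=y_7=0$ on this window. It satisfies $\norm{y_1}\le5/2$ and $\norm{y_1-x_8}\le3/2$, so its robustness is at least $7/4$. With $\eps=1$, Theorem~\ref{thm:main} guarantees robustness at least $3/4$, whatever the lies.

If any link of the cube is removed, one of its endpoints is separated from the opposite vertex by two robots. Theorem~\ref{thm:nec} then gives tasks for that pair that no decentralized controller can enforce against one Byzantine robot.

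\section{Conclusions}
For fully actuated agents in a bounded workspace and concave STL predicates with fixed windows, we characterized the switching networks on which decentralized control can approach the hindsight-optimal robustness despite moving liars and speed-limited failed agents. The controller uses only estimates of physical states, and it never identifies a fault. Three questions remain open: whether polynomial memory suffices when the graph and the liars both change, whether the speed bound $v$ must be known, and whether the logarithm in \eqref{eq:ubound} can be removed.

\end{document}
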